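# Exact scalarization of properly optimal elements of bounded sets under stably transitive variable orderings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functionals by which Eichfelder and Kasimbeyli characterize proper optimality are fitted to the point under examination, and their minimizers need not be optimal. We construct Lipschitz functionals whose minimizers over the subsets of a bounded set are exactly the properly minimal, or the properly nondominated, elements in a uniform version of Henig's sense. Neither reflexivity, convexity nor a separation property is used. We assume that the cones have uniformly bounded bases on bounded sets and that the ordering is stably transitive. For continuous ordering maps in finite dimensions, stable transitivity is necessary for any lower semicontinuous family to have this property. It follows from ordinary transitivity for Hölder exponents above $1/2$ and, in general, for no exponent below $1/2$.

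**Key Words:** Vector optimization, variable ordering structure, proper efficiency, scalarization, transitivity.

**Mathematics subject classifications:** 90C29, 90C30, 90C48.

## 1 Introduction

A variable ordering structure attaches a cone to every point of the objective space. Depending on which of two compared points supplies the cone, one obtains the nondominated elements of Yu [24] or the minimal elements studied by Chen and Yang [5].

Eichfelder and Kasimbeyli [8] transferred the proper optimality notions of Henig, Benson and Borwein to this setting. Their main results, Theorems 5.7–5.14, describe these notions by conic functionals $\ell(y-\bar y)+\alpha\|y-\bar y\|$. The necessary conditions assume a reflexive space and a separation property between each cone and all its $\varepsilon$-conic neighborhoods. Eichfelder and Gerlach [7] later gave characterizations by other functionals built from dual cones, and further properness notions appear in [23]. Functionals for computing minimal elements were studied by Bouza and Tammer [4]. For a constant cone, the hypotheses of conic scalarization have been weakened in [9, 10, 13].

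With a constant cone, the conic scalarization of Kasimbeyli [15] serves two purposes: every minimizer is properly efficient, whatever the reference point, and under suitable hypotheses every properly efficient point is a minimizer. The characterizations in [8] lose the first property. They test a candidate $\bar y$, but another point minimizing the same functional need not even be optimal. The exception, [8, Theorem 5.10], requires one pair $(\ell,\alpha)$ common to all cones and is only a sufficient condition.

Our aim is to obtain both properties for variable orderings and to determine when this is possible. For bounded sets in any normed space we obtain them if the cones have uniformly bounded bases and the ordering is *stably transitive* (Theorem 4.4). Properness is meant in a uniform Henig sense. For minimal elements and cones with compact bases, it coincides with all three notions of [8] (Theorem 5.4). Reflexivity and the separation property are no longer needed.

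Boundedness and stable transitivity are not assumed in [8], but the stronger conclusion fails in general without either of them (Example 4.7, Theorem 4.6). For an arbitrary continuous ordering map in finite dimensions, our functionals still reach every point of a compact set that any lower semicontinuous functional with the first property can reach (Theorem 4.5). We also show that a transitive ordering is stably transitive if the ordering map is Hölder continuous with exponent above $1/2$, and that the number $1/2$ cannot be lowered (Theorems 3.3 and 3.4).

Taking an infimum over chains is a classical device, used by Rockafellar [22] for cyclically monotone maps and by Levin [17] for Lipschitz utilities; see also [21]. The connection between monotone functions and stability under widening of cones is known from the theory of cone fields [2, 18]. For a constant cone, our characterization is close to known descriptions by dilating cones and distance functions [3, 25]. To our knowledge, the characterization for variable orderings, the exact criterion and the threshold $1/2$ are new.

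Section 2 fixes the notation, and Section 3 examines stable transitivity. The functionals and the characterization results follow in Section 4. Section 5 applies them to the notions of Henig, Benson and Borwein. Statements of [8] are numbered as in the preprint version.

## 2 Preliminaries

Let $(Y,\|\cdot\|)$ be a real normed space. We write $B(y,t)$ for closed balls and $d(h,K)$ for the distance from $h$ to $K$.

### 2.1 Ordering maps and optimality notions

An ordering map $\mathcal D$ assigns to each $y\in Y$ a nontrivial closed convex pointed cone. We write $y\le_1z$ if $z-y\in\mathcal D(y)$, and $y\le_2z$ if $z-y\in\mathcal D(z)$. A point $\bar y\in A$ is *nondominated* if no other $a\in A$ satisfies $a\le_1\bar y$, and *minimal* if no other $a\in A$ satisfies $a\le_2\bar y$.

We treat both concepts together by setting
$$\mathcal C:=-\mathcal D\ \text{ in case (M), for minimal elements},\qquad \mathcal C:=\mathcal D\ \text{ in case (N), for nondominated elements}.$$
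The ordering is called *transitive* if $\le_2$ in case (M), or $\le_1$ in case (N), is transitive. This is equivalent to
$$\mathcal C(x+c)\subset\mathcal C(x)\quad\text{for all }x\in Y,\ c\in\mathcal C(x).\tag{1}$$
Indeed, transitivity gives $c+tc'\in\mathcal C(x)$ for $c'\in\mathcal C(x+c)$ and $t>0$; divide by $t$ and let $t\to\infty$. The converse follows from convexity.

**Definition 2.1.** *A point $\bar y\in A$ has* margin $\varepsilon>0$ *in $A$ if, for all $a\in A$,*
$$d(\bar y-a,\mathcal D(\bar y))\ge\varepsilon\|\bar y-a\|\ \text{ in case (M)},\qquad d(\bar y-a,\mathcal D(a))\ge\varepsilon\|\bar y-a\|\ \text{ in case (N)}.$$
*It is* uniformly properly optimal *(minimal or nondominated, respectively) if it has some margin.*

Up to a change of $\varepsilon$, this is Henig's condition with the $\varepsilon$-conic neighborhoods of [8] as dilating cones, where $\varepsilon$ does not depend on $a$.

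**Definition 2.2.** *A functional $u\colon\Omega\to\mathbb R$ on $\Omega\subset Y$ is* sound *if, for every $A\subset\Omega$, every minimizer of $u$ over $A$ is uniformly properly optimal in $A$.*

**Example 2.3.** In the Euclidean plane, let $\mathcal D(y)$ be the convex cone generated by $(1,0)$ and $(-\exp y_2,1)$. Then (1) holds in case (M). The functional $y_1+2y_2+\|y\|/10$ is one of the functionals $\xi^\#_{0,0}$ of [8]. Its only minimizer over $\{0,y\}$, where $y=(-5/2,1)$, is $y$. This point is not minimal, because $y\in\mathcal D(y)$.

### 2.2 Continuity and bases

For closed convex cones put
$$\operatorname{ex}(K',K):=\sup_{\|h\|\le1}\big(d(h,K)-d(h,K')\big)\in[0,1].$$
This quantity satisfies the triangle inequality, vanishes exactly when $K'\subset K$, and is unchanged when both cones change sign. Moreover,
$$d(h,K)\le d(h,K')+\operatorname{ex}(K',K)\|h\|.\tag{2}$$
For bounded $\Omega$ let
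$$\omega_\Omega(t):=\sup\{\operatorname{ex}(\mathcal D(x),\mathcal D(z))\mid x,z\in\Omega,\ \|x-z\|\le t\}.$$
We call $\mathcal D$ *continuous* if $\omega_\Omega(t)\to0$ as $t\downarrow0$ for every bounded $\Omega$. In finite dimensions this is the usual continuity of a cone-valued map. Hölder continuity refers to the same moduli.

The following assumption says that the cones have uniformly bounded bases on bounded sets.

**(B)** For every bounded $\Omega$ there is $\sigma\in(0,1]$ such that each $y\in\Omega$ admits $\ell_y\in Y^*$ with $\|\ell_y\|_*=1$ and $\ell_y(c)\ge\sigma\|c\|$ on $\mathcal D(y)$.

Approximating $h$ by elements of $\mathcal D(y)$ gives
$$\ell_y(h)\ge\sigma\|h\|-2d(h,\mathcal D(y))\quad\text{for all }h\in Y.\tag{3}$$
If $\dim Y<\infty$ and $\mathcal D$ is continuous, then (B) holds automatically. Each cone has such a pair $(\ell_y,\sigma)$, the pair $(\ell_y,\sigma/2)$ serves nearby cones by (3), and bounded sets are relatively compact.

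## 3 Stable transitivity

### 3.1 Chains

A *chain* in $\Omega$ is a finite sequence of nodes $x_0,\dots,x_m\in\Omega$. Its *length* and *defect* are
$$L:=\sum_{i<m}\|x_{i+1}-x_i\|,\qquad J:=\sum_{i<m}d(x_{i+1}-x_i,\mathcal C(x_i)).$$

**Lemma 3.1.** *Suppose that $\operatorname{ex}(\mathcal C(x_i),\mathcal C(y))\le\theta$ for all $i<m$, and put $h=x_m-x_0$. Then*
$$d(h,\mathcal C(y))\le J+\theta L.\tag{4}$$
*If (B) holds and $y\in\Omega$, where $\Omega$ is bounded, then also*
$$\|h\|\ge(\sigma-2\theta)L-2J.\tag{5}$$

*Proof.* By (2), $\sum_i d(x_{i+1}-x_i,\mathcal C(y))\le J+\theta L$. The distance to a convex cone is subadditive, which gives (4). For (5), sum (3) over the steps, taking their negatives in case (M). □

**Definition 3.2.** *The ordering is* stably transitive *if for every bounded $\Omega$ and all $L_0,\theta>0$ there is $\delta>0$ such that every chain in $\Omega$ with $L\le L_0$ and $J\le\delta$ satisfies*
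$$\operatorname{ex}(\mathcal C(x_m),\mathcal C(x_0))\le\theta.$$

The same bound then holds at every node of the chain. Chains with one step and $J=0$ show that stable transitivity implies (1).

### 3.2 Sufficient conditions

**Theorem 3.3.** *A transitive ordering is stably transitive under each of the following assumptions.*

*(a) $\liminf_{t\downarrow0}\omega_\Omega(t)/\sqrt t=0$ for every bounded $\Omega$. This holds if $\mathcal D$ is Hölder continuous on bounded sets with exponent above $1/2$.*

*(b) $\mathcal D$ is continuous, and for every bounded $\Omega$ there is $M$ such that each $\mathcal D(y)$, $y\in\Omega$, contains a ball $B(k,1)$ with $\|k\|\le M$.*

*Proof.* Fix $\Omega,L_0,\theta$, and let $\omega$ be the modulus on $\Omega+B(0,1)$.

(a) Choose $\eta>0$ with $4L_0\eta^2+\eta\le\theta$. Then choose $\rho\in(0,1]$ with $\omega(\rho)\le w:=\eta\sqrt\rho$, and put $\lambda=\rho/(2w)$ and $\delta=\rho/4$. For $x,z\in\Omega$ we have
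$$d(z-x,\mathcal C(x))<\rho\ \Longrightarrow\ \operatorname{ex}(\mathcal C(z),\mathcal C(x))\le w.\tag{6}$$
Indeed, $z$ is within $\rho$ of some $z'\in x+\mathcal C(x)$, and $\mathcal C(z')\subset\mathcal C(x)$ by (1).

Cut a chain with $L\le L_0$ and $J\le\delta$ into consecutive blocks. If the next step is longer than $\lambda$, it forms a block by itself. Otherwise take as many steps as possible with total length at most $\lambda$. Two consecutive blocks have total length above $\lambda$, so there are at most $2L_0/\lambda+1$ blocks.

In a block starting at $x_i$, every node $x_j$ satisfies $\operatorname{ex}(\mathcal C(x_j),\mathcal C(x_i))\le w$. For a single step this is (6). For the other blocks it follows by induction: if it holds before $x_j$, then (4) gives
$$d(x_j-x_i,\mathcal C(x_i))\le\delta+w\lambda<\rho,$$
and (6) applies. Summing over the blocks,
$$\operatorname{ex}(\mathcal C(x_m),\mathcal C(x_0))\le(2L_0/\lambda+1)w\le4L_0\eta^2+\eta\le\theta.$$

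(b) We move a cone along an interior direction, as in the construction of Gerth and Weidner [11]. Choose $\tau>0$ with $\tau M\le1$ and $\omega(\tau M)\le\min\{\theta,1/(2M+2)\}$. Consider a chain with $J\le\delta:=\tau/3$. Take $B(k,1)\subset\mathcal C(x_0)$ with $\|k\|\le M$, and put
$$z_t=x_0-tk,\qquad S_t=z_t+\mathcal C(z_t)\qquad(0\le t\le\tau).$$
Let $\psi$ be a functional of norm one that is nonnegative on $\mathcal C(z_t)$. For $\|b\|\le1$ we have $\psi(k+b)\ge-d(k+b,\mathcal C(z_t))\ge-1/2$. Hence $\psi(k)\ge1/2$, and the bipolar theorem gives $B(k,1/2)\subset\mathcal C(z_t)$.

For $t<t'\le\tau$ it follows that $z_t\in S_{t'}$, so $\mathcal C(z_t)\subset\mathcal C(z_{t'})$ and
$$S_t+B(0,(t'-t)/2)\subset S_{t'}.$$
If $x_i\in S_t$, then $x_i+\mathcal C(x_i)\subset S_t$ by (1). Therefore $x_{i+1}\in S_{t+3j_i}$, where $j_i$ is the defect of this step. Starting from $x_0\in S_0$, we obtain $x_m\in S_\tau$. Thus $\mathcal C(x_m)\subset\mathcal C(z_\tau)$, and $\operatorname{ex}(\mathcal C(x_m),\mathcal C(x_0))\le\omega(\tau M)\le\theta$. □

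In finite dimensions, (b) holds for every continuous map whose cones have nonempty interior. This follows from the argument with $\psi$ and compactness.

### 3.3 Sharpness of the exponent

We now construct a fibration of $\mathbb R^n$ by lines that contains all tangent lines of a curve which is not straight. For background on line fibrations see [14]. The curve reuses coordinates in the manner of Assouad [1], and the extension step follows the method of Minty [19].

**Theorem 3.4.** *For every $\gamma\in(0,1/2)$ there are $n$ and a $\gamma$-Hölder continuous ordering map on the Euclidean space $\mathbb R^n$, with rays as values, that is transitive in both cases (M) and (N) and stably transitive in neither.*

*Proof.* Choose $\beta\in[9/10,1)$ with $\beta/(1+\beta)\ge\gamma$, and put $\mu=2+1/\beta>3$. Let $X=\mathbb C^\nu$, with $\nu$ to be chosen, and let $[x,w]=\operatorname{Im}\sum_j\bar x_jw_j$. This real bilinear form is alternating, and $|[x,w]|\le|x||w|$.

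*Step 1: the curve.* Let $f_k$ be the standard unit vector with index $k$ modulo $\nu$. For $t\in[0,1]$ define
$$q_k(t)=2^{-k\beta}e^{i2^kt}f_k,\qquad q=\sum_{k\ge0}q_k,\qquad g(t)=\int_0^tq,\qquad p(t)=g(t)-tq(t).$$
We claim that for large $\nu$ there is $c>0$ such that, for $0\le s<t\le1$ and $h=t-s$,
$$[p(t)-p(s),q(t)-q(s)]\ge h^{1+2\beta}/100\ge c\,|q(t)-q(s)|^\mu.\tag{7}$$
Put
$$P_k=\int_s^tq_k-\frac h2\big(q_k(s)+q_k(t)\big),\qquad Q_k=q_k(t)-q_k(s),\qquad u_k=2^kh.$$
Since $\sum_kP_k=p(t)-p(s)+\frac{s+t}2(q(t)-q(s))$, the left side of (7) equals $\sum_{j,k}[P_j,Q_k]$. Direct computation gives
$$[P_k,Q_k]=h^{1+2\beta}u_k^{-1-2\beta}G(u_k),\qquad G(u)=2-2\cos u-u\sin u.$$

We have $G(u)=4\sin\frac u2\,(\sin\frac u2-\frac u2\cos\frac u2)\ge0$ on $[0,2\pi]$, and $G(u)\ge-u$ for all $u\ge0$. Integrating $G''(u)=u\sin u\ge u^2-u^4/6$ twice yields $G(u)/u^3\ge7/90$ on $[1,2]$. One of the $u_k$ lies in $[1,2)$. Consequently
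$$\sum_ku_k^{-1-2\beta}G(u_k)\ge\frac7{90}-\frac{(2\pi)^{-1.8}}{1-2^{-1.8}}>\frac1{50}.$$

Next, $|Q_k|\le2h^\beta b_k$ and $|P_k|\le2h^{1+\beta}b_k$, where
$$b_k:=\min\{u_k^{-\beta},u_k^{1-\beta}\}\le2^{-(1-\beta)|k-\kappa|},\qquad\kappa=-\log_2h.$$
A term $[P_j,Q_k]$ with $j\ne k$ vanishes unless $|j-k|\ge\nu$. These terms therefore contribute at most
$$4h^{1+2\beta}\,2^{-(1-\beta)\nu/2}\Big(\sum_k2^{-(1-\beta)|k-\kappa|/2}\Big)^2$$
in absolute value. The last sum is bounded independently of $\kappa$, so this is at most $h^{1+2\beta}/100$ for large $\nu$. The bounds on $Q_k$ also give $|q(t)-q(s)|\le\mathrm{const}\cdot h^\beta$. As $\beta\mu=1+2\beta$, (7) follows.

*Step 2: a moment inequality.* For points $w_i\in X$, convex weights $\lambda_i$ and $\bar w=\sum_i\lambda_iw_i$,
$$\sum_{i,j}\lambda_i\lambda_j|w_i-w_j|^\mu\ge2\sum_i\lambda_i|w_i-\bar w|^\mu.\tag{8}$$
The scalar case is known [6], and we recall a proof. Let $\varphi=|\cdot|^\mu$, and let $U,V$ be independent, centered, finitely valued real random variables. Since $\varphi''$ is convex, Jensen's inequality shows that $x\mapsto\mathbb E\varphi(x+V)-\varphi(x)$ is convex. A second application gives $\mathbb E\varphi(U+V)\ge\mathbb E\varphi(U)+\mathbb E\varphi(V)$. Let $-V$ be distributed like $U$. To obtain (8), apply this to the real inner products with a unit vector of $X$ and average over the unit sphere.

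*Step 3: extension.* Let $W\subset X$ be a closed ball containing $q([0,1])$. By Zorn's lemma there is a maximal set $\Sigma\subset X\times W$ that contains all $(p(t),q(t))$ and satisfies
$$[p-p',w-w']\ge c|w-w'|^\mu\quad\text{for all }(p,w),(p',w')\in\Sigma.\tag{9}$$
We show that each $(\tau,x)\in\mathbb R\times X$ satisfies $x=p+\tau w$ for some $(p,w)\in\Sigma$.

Given finitely many $(p_i,w_i)\in\Sigma$, put $x_i=p_i+\tau w_i$ and consider the continuous convex functions
$$F_i(w)=c|w_i-w|^\mu-[x_i-x,w_i-w].$$
For any convex weights, (9) and (8) give
$$\sum_i\lambda_i[x_i-x,w_i-\bar w]=\frac12\sum_{i,j}\lambda_i\lambda_j[p_i-p_j,w_i-w_j]\ge c\sum_i\lambda_i|w_i-\bar w|^\mu.$$
Thus $\sum_i\lambda_iF_i(\bar w)\le0$. By the minimax theorem, some $w\in W$ satisfies $F_i(w)\le0$ for all $i$. By compactness of $W$, a single $w$ works for all elements of $\Sigma$. Adding $(x-\tau w,w)$ to $\Sigma$ then preserves (9), so this pair belongs to $\Sigma$.

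*Step 4: the ordering map.* Suppose that $x=p+\tau w$ and $x'=p'+\tau'w'$ with both pairs in $\Sigma$. Then
$$c|w-w'|^\mu\le[p-p'+\tau(w-w'),w-w']\le|x-x'-(\tau-\tau')w'|\,|w-w'|.$$
Hence $w$ is uniquely determined by $y=(\tau,x)$ and is Hölder continuous in $y$ with exponent $1/(\mu-1)=\beta/(1+\beta)$.

Define $\mathcal D(y)=\mathbb R_+(1,w(y))$ on $Y=\mathbb R\times X$. For unit vectors $a,b$ we have $\operatorname{ex}(\mathbb R_+a,\mathbb R_+b)\le\min\{1,\|a-b\|\}$, so $\mathcal D$ is $\gamma$-Hölder continuous. It is constant on each line $\{(\tau,p+\tau w)\mid\tau\in\mathbb R\}$ with $(p,w)\in\Sigma$. Therefore (1) holds in both cases.

Finally, $\mathcal D(t,g(t))=\mathbb R_+(1,q(t))$. The chains with nodes $(j/m,g(j/m))$, $0\le j\le m$, have bounded length and defect $O(m^{-\beta})$ in case (N). The reversed chains have these properties in case (M). The rays at the two fixed endpoints are different, because (7) implies $q(0)\ne q(1)$. So Definition 3.2 fails. □

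## 4 Nonlinear scalarizations

Fix a nonempty bounded set $\Omega\subset Y$. For $\alpha\in(0,1)$ and $x,z\in\Omega$ let
$$p_\alpha(x,z):=\inf\{J-\alpha L\mid\text{chains in }\Omega\text{ from }x\text{ to }z\}.$$
We call $\alpha$ *admissible* if $p_\alpha$ is finite on $\Omega\times\Omega$. Every smaller positive number is then admissible as well. For a reference point $r\in\Omega$ define
$$\Xi_{r,\alpha}(y):=p_\alpha(r,y)\ \text{ in case (M)},\qquad\Xi_{r,\alpha}(y):=p_\alpha(y,r)\ \text{ in case (N)}.$$
These functionals do not depend on the set $A\subset\Omega$ over which they are minimized.

### 4.1 Properties of the functionals

**Lemma 4.1.** *If $\alpha$ is admissible, then $\Xi_{r,\alpha}$ is $1$-Lipschitz and vanishes at $r$. Each of its minimizers over a set $A\subset\Omega$ has margin $\alpha$ in $A$. In particular, it is sound.*

*Proof.* Concatenation of chains gives the triangle inequality for $p_\alpha$. Together with finiteness and $p_\alpha(r,r)\le0$, it yields $p_\alpha(r,r)=0$. Chains with one step give
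$$\Xi_{r,\alpha}(a)-\Xi_{r,\alpha}(y)\le d(y-a,K)-\alpha\|y-a\|,$$
where $K=\mathcal D(y)$ in case (M) and $K=\mathcal D(a)$ in case (N). The remaining assertions follow from this inequality. □

**Lemma 4.2.** *Let $R\ge\operatorname{diam}\Omega$ and $L_1>0$. Suppose that no chain in $\Omega$ with $J\le\alpha L$ has length in $(L_1,2L_1+R]$. Then all such chains have length at most $L_1$, and $\alpha$ is admissible.*

*Proof.* Otherwise take such a chain with $L>L_1$ and the fewest steps. Then $L>2L_1+R$. Cut it at the first node where the accumulated length exceeds $L_1$. Both parts are longer than $L_1$, and one of them satisfies $J\le\alpha L$, a contradiction. Hence $p_\alpha\ge-\alpha L_1$. □

The next lemma concerns arbitrary sound functionals.

**Lemma 4.3.** *Let $\dim Y<\infty$, let $\mathcal D$ be continuous, and let $u$ be sound and lower semicontinuous on a compact set $\Omega$. Consider a sequence of chains in $\Omega$ whose defects tend to zero, whose first and last nodes converge to $x$ and $z$, and whose diameters do not tend to zero. Then $u(z)<u(x)$ in case (M), and $u(x)<u(z)$ in case (N). In particular, $x\ne z$.*

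*Proof.* After passing to a subsequence, the diameters are bounded away from zero and the node sets converge in the Hausdorff metric to a compact set $T$ containing $x$ and $z$. Let $y$ be any minimizer of $u$ over $T$, with margin $\varepsilon$, and let $y_k$ be any nodes converging to $y$.

*Case (M).* We claim that the nodes after $y_k$ converge uniformly to $y$. Otherwise, for every small $\rho>0$ and infinitely many $k$, there is a first later node $y_k'$ outside $B(y,\rho)$. Along a subsequence, $y_k'\to y'\in T\setminus\{y\}$. Apply (4) and (5) to the part from $y_k$ to $y_k'$, with the cone $\mathcal C(y)$ and $\theta=\omega_\Omega(\rho)<\sigma/2$. In the limit,
$$d(y'-y,\mathcal C(y))\le\frac{\theta}{\sigma-2\theta}\|y'-y\|.$$
For small $\rho$ this contradicts the margin, which proves the claim.

The claim gives $y=z$. It also gives $y\ne x$, since otherwise we could take the first nodes as $y_k$. So $z$ minimizes $u$ over $T$ and $x$ does not.

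*Case (N).* Now the nodes before $y_k$ converge uniformly to $y$. Otherwise let $y_k'$ be the last earlier node outside $B(y,\rho)$, with $y_k'\to y'\in T\setminus\{y\}$. Its successor lies in $B(y,\rho)$, so $d(y-y',\mathcal C(y'))\le\rho$ by continuity. The margin gives $\|y-y'\|\le\rho/\varepsilon$.

We may therefore apply (4) and (5) to the part from $y_k'$ to $y_k$, with the cone $\mathcal C(y')$ and $\theta=\omega_\Omega(\rho+\rho/\varepsilon)$. This yields
$$d(y-y',\mathcal C(y'))\le\frac{\theta}{\sigma-2\theta}\|y-y'\|,$$
again a contradiction for small $\rho$. As before, $y=x$ and $y\ne z$. □

### 4.2 Characterization results

The following theorem is our main result.

**Theorem 4.4.** *Let $Y$ be a normed space, let (B) hold, let the ordering be stably transitive, and let $\Omega$ be bounded. For every $\varepsilon>0$ there is an admissible $\alpha$ such that, whenever $\bar y$ has margin $\varepsilon$ in a set $A\subset\Omega$,*
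$$\Xi_{\bar y,\alpha}(a)\ge\Xi_{\bar y,\alpha}(\bar y)+\alpha\|a-\bar y\|\quad\text{for all }a\in A.\tag{10}$$
*Consequently, for every $A\subset\Omega$, the set of uniformly properly optimal elements of $A$ equals*
$$\bigcup_{r\in\Omega,\ \alpha\text{ admissible}}\ \operatorname*{argmin}_{y\in A}\,\Xi_{r,\alpha}(y).\tag{11}$$

*Proof.* Take $R>\operatorname{diam}\Omega$ and put
$$L_1=2R/\sigma,\qquad L_0=2L_1+R,\qquad\theta=\sigma\min\{1,\varepsilon\}/8.$$
Let $\delta$ be given by Definition 3.2, and put $\alpha_0=\min\{\theta,\delta/L_0\}$.

Consider a chain in $\Omega$ with $J\le\alpha_0L$ and $0<L\le L_0$, and let $h=x_m-x_0$. Since $J\le\delta$, Lemma 3.1 applies with $y=x_0$ and gives
$$\|h\|\ge(\sigma-4\theta)L\ge\sigma L/2,\qquad d(h,\mathcal C(x_0))\le2\theta L<\varepsilon\|h\|.\tag{12}$$
In particular, $L\le L_1$. By Lemma 4.2, $\alpha_0$ is admissible, and (12) holds for every chain in $\Omega$ with $J\le\alpha_0L$ and $L>0$.

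Let $\alpha=\alpha_0/2$, let $\bar y$ have margin $\varepsilon$ in $A$, and let $a\in A\setminus\{\bar y\}$. A chain from $\bar y$ to $a$ in case (M), or from $a$ to $\bar y$ in case (N), satisfies $d(h,\mathcal C(x_0))\ge\varepsilon\|h\|$. By (12) it must have $J>\alpha_0L$. Hence
$$J-\alpha L\ge\alpha L\ge\alpha\|a-\bar y\|.$$
This proves (10). Together with Lemma 4.1, it gives (11). □

In finite dimensions, and without any transitivity assumption, no lower semicontinuous sound functional reaches more points of a compact set than ours do.

**Theorem 4.5.** *Let $\dim Y<\infty$, let $\mathcal D$ be continuous, and let $A\subset\Omega$ be compact sets. A point $\bar y\in A$ minimizes over $A$ some lower semicontinuous sound functional on $\Omega$ if and only if it minimizes $\Xi_{\bar y,\alpha}$ over $A$ for some admissible $\alpha$.*

*Proof.* The "if" part follows from Lemma 4.1. Conversely, let $u$ be such a functional. We first find an admissible number.

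Choose $\rho>0$ with $\omega_\Omega(\rho)\le\sigma/4$. By Lemma 4.3 and compactness, there is $\delta>0$ such that every chain with $J\le\delta$ and $\|x_m-x_0\|\le\delta$ has diameter at most $\rho$. By (5), such a chain has length at most $6\delta/\sigma$.

Partition $\Omega$ into $N$ sets of diameter at most $\delta$, and let $R=\operatorname{diam}\Omega$. In any chain with $J\le\delta$, go from the first node to the last node in the same set, take one further step, and repeat. No set is used twice, so
$$L\le L_1:=N(6\delta/\sigma+R).$$
Lemma 4.2 now shows that $\alpha_0=\delta/(2L_1+R)$ is admissible, and that $J\le\alpha_0L$ implies $L\le L_1$.

Suppose that the assertion fails for a sequence $\alpha_k\downarrow0$ with $\alpha_k\le\alpha_0$. Then there are $a_k\in A$ and chains joining $\bar y$ and $a_k$, oriented as in the definition of $\Xi$, with $J_k<\alpha_kL_k$. Thus $L_k>0$ and $J_k\to0$. We may assume that $a_k\to a\in A$.

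If the diameters of these chains do not tend to zero, Lemma 4.3 gives $u(a)<u(\bar y)$, which is impossible. If they do, Lemma 3.1 applies at the first nodes $x_0^k$ with $\theta_k\to0$. For the differences $h_k$ of the endpoints and large $k$, it gives
$$\|h_k\|\ge\sigma L_k/2>0,\qquad d(h_k,\mathcal C(x_0^k))\le(\alpha_k+\theta_k)L_k=o(\|h_k\|).$$
Then $\bar y$ has no margin in $A$, contrary to the soundness of $u$. □

**Theorem 4.6.** *Let $\dim Y<\infty$ and let $\mathcal D$ be continuous. The following are equivalent.*

*(i) The ordering is stably transitive.*

*(ii) For every compact $\Omega$ and every $A\subset\Omega$, the set (11) is the set of uniformly properly optimal elements of $A$.*

*(iii) For every compact $\Omega$ and every two-point set $A\subset\Omega$, each uniformly properly optimal element of $A$ minimizes over $A$ some lower semicontinuous sound functional on $\Omega$.*

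*Proof.* Theorem 4.4 gives (i)⇒(ii), and Lemma 4.1 gives (ii)⇒(iii).

Assume (iii). Consider chains in a compact set with defects tending to zero and endpoints $x^k\to x$, $z^k\to z$. We claim that $z\in x+\mathcal C(x)$. Otherwise $x\ne z$, and the point $x$ in case (M), or $z$ in case (N), has a margin in $\{x,z\}$. The functional provided by (iii) then contradicts Lemma 4.3.

Applying the claim to a fixed two-step chain with $J=0$ shows that the ordering is transitive. For general sequences as above, (1) therefore gives $\mathcal C(z)\subset\mathcal C(x)$. By continuity, $\operatorname{ex}(\mathcal C(z^k),\mathcal C(x^k))\to0$. If (i) failed, compactness would provide such a sequence with this quantity bounded away from zero. □

For the transitive maps of Theorem 3.4, therefore, even (iii) fails. Boundedness cannot be dropped either.

**Example 4.7.** The map of Example 2.3 is stably transitive in case (M) by Theorem 3.3(b). Suppose that $u$ is sound on all of $\mathbb R^2$. Then $0$ has a margin $\varepsilon$ in $\{u\ge u(0)\}$. For $y=t(-1,\varepsilon/2)$ with $t>0$ we have $d(-y,\mathcal D(0))<\varepsilon\|y\|$, so $u(y)<u(0)$. For large $t$, however, $y\in\mathcal D(y)$. Then $y$ minimizes $u$ over $\{0,y\}$ without being minimal. Hence no sound functional on $\mathbb R^2$ exists.

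## 5 Properly optimal elements

We recall the notions of [8, Definition 5.1], with convex dilating cones as in [8, Lemma 5.4]. Put $S=A+\mathcal D(\bar y)$ in case (M) and $S=\bigcup_{a\in A}(a+\mathcal D(a))$ in case (N). The contingent cone is denoted by $T(S,\bar y)$, and "optimal" stands for minimal or nondominated.

**Definition 5.1.** *An optimal element $\bar y$ of $A$ is properly optimal in the sense of*

*(a) Henig, if it remains optimal for a map $\mathcal K$ whose values are convex cones with $\mathcal D(y)\setminus\{0\}\subset\operatorname{int}\mathcal K(y)$ for all $y$;*

*(b) Benson, if it is optimal in $\bar y+\operatorname{cl}\operatorname{cone}(S-\bar y)$;*

*(c) Borwein, if it is optimal in $\bar y+T(S,\bar y)$.*

In both cases (b) implies (c), and in case (M) also (a) implies (b); see [8, 12, 16].

**Lemma 5.2.** *Under (B), every uniformly properly optimal element is properly optimal in the sense of Henig.*

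*Proof.* For a margin $\varepsilon$ put
$$\mathcal K(y)=\{0\}\cup\{h\mid d(h,\mathcal D(y))<\varepsilon\ell_y(h)\}.$$
This is a convex cone whose interior contains $\mathcal D(y)\setminus\{0\}$. Its nonzero elements satisfy $d(h,\mathcal D(y))<\varepsilon\|h\|$, so $\bar y$ remains optimal. □

### 5.1 Characterizing properly minimal elements

**Lemma 5.3.** *If $A$ is bounded and $K=\mathcal D(\bar y)$ has a compact base, then Borwein proper minimality of $\bar y$ implies uniform proper minimality.*

*Proof.* Otherwise there are $a_n\in A$ with $t_n=\|\bar y-a_n\|>0$ and $\bar y-a_n=t_n(k_n+w_n)$, where $k_n\in K$ and $w_n\to0$. Along a subsequence, $k_n\to k\in K$ with $\|k\|=1$. Put $s_n=\|w_n\|^{1/2}+1/n$. For large $n$, the points $y_n=a_n+(1-s_n)t_nk_n$ lie in $A+K$, and
$$y_n-\bar y=-t_n(s_nk_n+w_n)\to0,\qquad\frac{y_n-\bar y}{t_ns_n}\to-k.$$
Thus $-k\in T(A+K,\bar y)$, contradicting Definition 5.1(c). □

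**Theorem 5.4.** *Let $Y$ be a normed space, let (B) hold, and let the ordering be stably transitive in case (M). Let $\bar y\in A\subset\Omega$ with $\Omega$ bounded, and let $\mathcal D(\bar y)$ have a compact base. Then the following are equivalent.*

*(i) $\bar y$ is properly minimal in the sense of Henig.*

*(ii) $\bar y$ is properly minimal in the sense of Benson.*

*(iii) $\bar y$ is properly minimal in the sense of Borwein.*

*(iv) $\bar y$ satisfies (10) for some admissible $\alpha$.*

*(v) $\bar y$ minimizes $\Xi_{r,\alpha}$ over $A$ for some $r\in\Omega$ and some admissible $\alpha$.*

*Proof.* The implications (i)⇒(ii)⇒(iii) were recalled above. Lemma 5.3 and Theorem 4.4 give (iii)⇒(iv), and (iv)⇒(v) is clear. Lemmas 4.1 and 5.2 give (v)⇒(i). □

**Remark 5.5.** A weakly compact base does not suffice for Henig's notion to be uniform, and [8, Theorem 5.8(i)] does not hold as stated in infinite dimensions. In the Hilbert space $\mathbb R\times\ell^2$ take the constant cone $K=\{(t,x)\mid\|x\|\le t\}$ and
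$$A=\{0\}\cup\{-(1,(1+1/n)e_n)\mid n\ge1\}.$$
The $\varepsilon$-conic neighborhoods of $K$ are circular cones with the same axis and a larger angle, so the separation property of [8] holds.

Let $V=\operatorname{diag}(n/(n+1))$. The cone $\{0\}\cup\{(t,x)\mid\|Vx\|<t\}$ shows that $0$ is Henig properly minimal, although it has no margin. Suppose that $\ell=(a,b)$ satisfies $\ell>\alpha\|\cdot\|$ on $K\setminus\{0\}$. Testing at $(1,x)$ with a unit vector $x\perp b$ gives $a>\alpha\sqrt2$. But $\ell+\alpha\|\cdot\|\ge0$ on $A$ would give $a\le\alpha\sqrt2$ as $n\to\infty$.

### 5.2 Characterizing properly nondominated elements

In case (N), Definition 5.1(a) lets the dilation depend arbitrarily on the competing point. Under (B) it is therefore satisfied by every nondominated element: use the proof of Lemma 5.2 with a separate $\varepsilon$ for each $a\in A$. This is our reason for requiring a common margin. Theorem 4.4 characterizes the resulting notion, and it yields the following necessary condition for the other two.

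**Theorem 5.6.** *Let $\dim Y<\infty$, let $\mathcal D$ be continuous, and let the ordering be stably transitive in case (N). Let $A$ be a compact subset of a bounded set $\Omega$. Then every Benson or Borwein properly nondominated element $\bar y$ of $A$ is uniformly properly nondominated and satisfies (10) for some admissible $\alpha$.*

*Proof.* We first show that
$$k\in\mathcal D(\bar y)\ \Longrightarrow\ k\in\mathcal D(\bar y-k).\tag{13}$$
Fix a Euclidean norm $|\cdot|$, and let $P_zk$ be the point of $\mathcal D(z)$ nearest to $k$. It depends continuously on $z$, and $|P_zk|\le|k|$. By Brouwer's theorem, the map $z\mapsto\bar y-P_zk$ has a fixed point $z$. Then $\bar y\in z+\mathcal D(z)$, so $k\in\mathcal D(\bar y)\subset\mathcal D(z)$ by (1). Hence $P_zk=k$ and $z=\bar y-k$, which proves (13).

It suffices to treat a Borwein properly nondominated $\bar y$. If it has no margin, compactness and continuity give $a_n\in A\setminus\{\bar y\}$ with
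$$a_n\to a\in A,\qquad\frac{\bar y-a_n}{\|\bar y-a_n\|}\to k\in\mathcal D(a).$$
If $a\ne\bar y$, then $a$ dominates $\bar y$. If $a=\bar y$, then $\bar y-k\in\bar y+T(S,\bar y)$, and this point dominates $\bar y$ by (13). Both are impossible. So $\bar y$ has a margin, and Theorem 4.4 applies. □

Unlike [8, Theorem 5.12], this result needs neither starshapedness nor the separation property.

## 6 Conclusions

For stably transitive orderings satisfying (B), the uniformly properly optimal elements of a bounded set are exactly the minimizers of the functionals $\Xi_{r,\alpha}$. For continuous ordering maps in finite dimensions, stable transitivity is also necessary for any lower semicontinuous scalarization of this kind. Among transitive orderings, the critical Hölder exponent is $1/2$.

We have not decided whether Hölder continuity with exponent exactly $1/2$ suffices, nor what the critical exponent is in a fixed dimension. For Benson and Borwein properly nondominated elements we have proved only a necessary condition. The numerical evaluation of the functionals also remains to be studied.
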